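# Batching Is Almost Free in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification among $n$ Gaussian arms when rewards are seen only at the end of each batch. Algorithms with few batches are known to match the leading constant of sequential algorithms as the error probability $\delta$ tends to zero. At a fixed $\delta$, the known guarantees lose a constant or logarithmic factor unless the number of batches is linear in $n$. We show that this loss can be avoided. Our first algorithm, Uni-BBAI, takes any sequential algorithm with budget $T$ as a black box and simulates it with $(1+\epsilon)T+O(n/\epsilon)$ pulls in $\mathrm{poly}(\log(nT),1/\epsilon)$ expected batches. The simulated algorithm faces a relabeled instance whose gaps have changed by factors within $1\pm\epsilon$. Our second algorithm, Ada-BBAI, needs no budget. Given any $\delta$-correct sequential algorithm, it errs with probability at most $(1+\epsilon)\delta$. It matches that algorithm's expected sample complexity, in the same sense and within a factor $(1+\epsilon)/(1-\delta)$, on all instances in $[0,1]^n$ with gaps at least $\Delta_0$. For fixed $\epsilon$, its batch complexity is polylogarithmic in $n/\Delta_0$ uniformly in $\delta$, and tends to two as $\delta\to0$.

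## 1 Introduction

In best arm identification (BAI), a learner samples from $n$ unknown distributions, called arms, and must name the one with the largest mean. We consider unit-variance Gaussian arms with means $\mu_1>\mu_2\ge\dots\ge\mu_n$, in an order unknown to the learner. Write $\Delta_i=\mu_1-\mu_i$ and $H=\sum_{i>1}\Delta_i^{-2}$.

An algorithm is *$\delta$-correct* if, on every instance with a unique best arm, it stops almost surely and errs with probability at most $\delta$. Garivier and Kaufmann [7] proved that the number of pulls $\tau$ of such an algorithm satisfies

$$
\mathbb E_\mu[\tau]\ge T^*(\mu)\log\frac1{2.4\delta},\qquad
T^*(\mu)=\min\Big\{\sum_i t_i:\ t_i>0,\ \ \Delta_i^2\ge \frac2{t_1}+\frac2{t_i}\ \text{ for all } i>1\Big\},
\tag{1}
$$

where $2H\le T^*(\mu)\le 8H$. Their Track-and-Stop algorithm attains this bound as $\delta\to0$, but it needs each reward before choosing the next pull.

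When feedback is slow, as in a clinical trial, pulls must be grouped into batches. Jin et al. [12] showed that in this batched problem (BBAI), three expected batches attain the constant $T^*(\mu)$ as $\delta\to0$. At a fixed $\delta$, their bound carries an additional logarithmic factor, and they ask for batched algorithms whose sample complexity is comparable to that of sequential ones.

The limit $\delta\to0$ hides the main difficulty. In that limit, learning the instance costs almost nothing compared with verifying the answer. At a fixed $\delta$ the two costs are of the same order, and a sequential algorithm can profit from every observation. The best sequential constant is not even known in general. We therefore ask:

*Can every sequential algorithm be run in polylogarithmically many batches, with only $1+\epsilon$ times as many pulls?*

In the fixed confidence setting, the number of pulls also varies by orders of magnitude between instances. This raises a second question:

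*Can one batched algorithm achieve this across instances and at any confidence level, without knowing how many pulls it will need?*

We answer both questions affirmatively. The sequential algorithm is measured on the worst instance whose gaps are within factors $1\pm\epsilon$ of the true gaps. Our **main contributions** are as follows.

- **A universal reduction.** Uni-BBAI reproduces the whole transcript of any sequential algorithm with a known budget (Theorem 3.1). Fixed budget, PAC and fixed confidence guarantees then carry over with their leading constants (Corollaries 3.2 and 3.3).
- **Adaptation to the instance.** Ada-BBAI replaces the budget by a lower bound $\Delta_0$ on the gaps, which enters only through its logarithm (Theorem 4.1). Its batch bound does not depend on $\delta$.
- **Prefetching by state.** Earlier reductions keep a queue of rewards for each arm, and so use a number of batches at least linear in $n$. We keep a queue for each value of a rounded sufficient statistic. A simulated arm is assembled from pieces of different real arms, and its identity is decided only at the end.

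**Table 1.** Guarantees for batched BAI. The benchmark $\bar\tau_A$ is defined in (2), and $\gamma$ is the simulation error.

| Method | Sample complexity | Batch complexity |
|---|---|---|
| Per-arm prefetching (folklore; cf. [14, 15, 18]) | $1+\epsilon$ times any algorithm | $O(n\log T/\epsilon)$ |
| Jin et al. [11] | $O(\sum_{i>1}\Delta_i^{-2}\log(\delta^{-1}\log\Delta_i^{-1}))$ | $O(\log^*n\cdot\log\Delta_2^{-1})$ |
| Tri-BBAI [12], $\delta\to0$ | $(1+o(1))T^*\log\delta^{-1}$ | $3$ |
| Opt-BBAI [12], fixed $\delta$ | $O(\sum_{i>1}\Delta_i^{-2}\log(n\log\Delta_i^{-1}))$ | $O(\log\Delta_2^{-1})$ |
| Tuynman and Degenne [23] | $O(T^*\log\delta^{-1}+nT^*\log(nT^*))$ | $O(\log T^*)$ |
| **Uni-BBAI** | $(1+\epsilon)T+O(n/\epsilon)$, any algorithm with budget $T$ | $O((\epsilon^{-1}\log\frac{nT}{\epsilon\gamma})^{10})$ |
| **Ada-BBAI** | $\frac{1+\epsilon}{1-\delta}\bar\tau_A(\mu)+O(n/\epsilon)$, any $\delta$-correct $A$ | $(\epsilon^{-1}\log\frac n{\epsilon\Delta_0})^{O(1/\epsilon)}$; $2$ as $\delta\to0$ |

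## 2 Related Work

The sequential sample complexity at fixed confidence was narrowed down in [16, 9, 3]. Aronow, Kallus and Lopatto [2] and Yao, Zhao and Zhou [24] recently determined it up to absolute constants by proving the gap-entropy conjecture. Sharp constants are known in limiting regimes, such as $\delta\to0$ [7] and PAC identification with many arms and small $\delta$ [8]. Our reductions use nothing about how a sequential algorithm works, so they also apply to future improvements of these results.

Batched algorithms have mostly been designed one objective at a time [1, 11, 12, 13, 23]. At fixed confidence they lose constant or logarithmic factors. The lower bounds in [22, 23] show that near-optimal sample complexity can require order $\log\Delta_2^{-1}/\log\log\Delta_2^{-1}$ batches. A batch bound that is uniform in $\delta$ must therefore contain a power of $\log\Delta_0^{-1}$.

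The closest earlier reductions are the per-arm queues of Joulani, György and Szepesvári [14] and the delayed tracking of Komiyama, Tsuchiya and Honda [18], which uses at least $n$ batches. Per-arm doubling gives $O(n\log T)$ batches for Thompson sampling [15].

Several of our tools come from elsewhere. Stacks of cards attached to states go back to Diaconis and Fulton [6], and exchanging pieces of paths at a common state appears in Diaconis and Freedman [5]. Randomized Gaussian rounding comes from lattice cryptography [19]. Subsampling arms at geometric rates follows [10, 17], and our argument that swaps two arms follows the idea of Simchowitz, Jamieson and Recht [21]. Evaluating an expensive correction with small probability resembles the method of Rhee and Glynn [20]. Randomly shifted geometric budgets are standard in online bidding [4].

## 3 Simulating Any Sequential Algorithm with Polylogarithmically Many Batches

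### 3.1 Reward Model and Benchmark

Pulling arm $i$ returns an independent $\mathcal N(\mu_i,1)$ reward, where $\mu\in\mathbb R^n$ and $n\ge2$. The *transcript* of an algorithm $A$ lists its pulls, their rewards and its output. We write $\mathbb P^A_\mu$ for the law of the transcript and $N_i$ for the number of pulls of arm $i$.

An algorithm is *symmetric* if permuting the means permutes the law of its transcript in the same way. Shuffling the arms at the start makes any algorithm symmetric, and preserves every guarantee that does not depend on the labels. We therefore consider only symmetric algorithms. Define

$$
\mathcal B_\epsilon(\mu)=\{\mu':|\mu_i'-\mu_i|\le\epsilon\Delta_i\text{ for all }i\},\qquad
\bar\tau_A(\mu)=\sup_{\mu'\in\mathcal B_\epsilon(\mu)}\mathbb E^A_{\mu'}[\tau].
\tag{2}
$$

All instances in $\mathcal B_\epsilon(\mu)$ have the same best arm. If $A$ has a sample bound $f(\Delta)$ that is nonincreasing in each gap, then $\bar\tau_A(\mu)\le f((1-\epsilon)\Delta)$. For multiples of $H$ or $T^*$, this is a loss of only $(1-\epsilon)^{-2}$.

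Throughout, $\epsilon,\gamma,\delta\in(0,1/10]$, and $C$ denotes absolute constants. Given a budget $T$, put

$$\Lambda=\lceil C_0\log(nT/(\epsilon\gamma))\rceil$$

for a large absolute constant $C_0$. A *$\rho$-estimate* of an arm is the average of $\lceil2\Lambda/\rho^2\rceil$ fresh pulls. We describe the algorithms for a working accuracy $\epsilon$. The stated guarantees are obtained by running them with $\epsilon/C$.

### 3.2 The Proposed Universal Algorithm

> **Algorithm 1: Uni-BBAI.** Input: a symmetric algorithm $A$ with $\tau\le T$, and a scouting budget $S\in(0,T]$.
>
> Stage I computes a *floor* $x$, a lower confidence bound on the best mean.
>
> Stage II turns $A$ into a sequential algorithm $B$ that makes few pulls of arms far below $x$.
>
> Stage III executes $B$ in batches.

**Stage I: Scouting.** For each $r=0,\dots,\lceil\log_2n\rceil$, form a subsample by including each arm independently with probability $\min\{1,\Lambda2^{-r}\}$. Run the following elimination on all nonempty subsamples in parallel. In round $\ell=0,1,\dots$:

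1. Take a $2^{-\ell}$-estimate of each remaining arm.
2. Record the largest estimate minus $2^{-\ell}$.
3. Drop the arms whose estimate is more than $2^{1-\ell}$ below the largest.

A copy continues even if only one arm remains. It halts before any round that would bring its total above $S/(2\Lambda)$ pulls. Let $x$ be the largest recorded value, or $-\infty$ if there is none.

**Purpose.** The budget $S$ may be far too small to find the best arm. It is enough to find a level above which no symmetric algorithm with budget $T$ can examine many arms closely.

**Stage II: Blurring.** Let $\eta=\epsilon\Lambda^{-2}\sqrt{S/T}$. The algorithm $B$ runs $A$ on synthetic rewards and outputs the resulting transcript. For each arm separately, it builds a process $Y$ and gives $A$ the increment $Y_t-Y_{t-1}$ as that arm's $t$-th reward.

For each integer $j\ge0$ with $4^j\le\eta^2T$, *test $j$* takes a $2^{-j}$-estimate of the arm. It *fires* if the estimate is below $x-2^{1-j}$. Let $J$ be the first test that would fire, or $\infty$ if none would. Put $\sigma_j=\eta2^{-j}$ and $\sigma_\infty=0$. We want $Y$ to be a Brownian motion with drift $\mu_i+\sigma_JZ$, where $Z\sim\mathcal N(0,1)$. Finding $J$ in advance is too expensive, so tests are run only when needed.

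Pulls outside tests are called *main pulls*. Their partial sums, joined by Brownian bridges, form a Brownian motion $X$ with drift $\mu_i$, which is revealed as needed. Set

$$Y_t=(1-\epsilon)X_{t/(1-\epsilon)}+G_t,\qquad G_0=0.$$

The auxiliary process $G$ is generated over the epochs $(0,1],(1,2],(2,4],\dots$. Define

$$\nu_j(t)=\frac{\sigma_j^2}{1+\sigma_j^2t/\epsilon},\qquad a_j(t)=\frac{\nu_j(t)G_t}{\epsilon}.$$

Suppose that no test has fired and $A$ requests the first reward of an epoch $(t,t+b]$. Abort if $|G_t|>\sqrt{2\Lambda\epsilon t}$. Otherwise:

1. Draw $\Gamma_j\sim\mathcal N(a_j(t)b,\ \epsilon b+\nu_j(t)b^2)$ for every test $j$ and for $j=\infty$. Couple each $\Gamma_j$ maximally with $\Gamma_\infty$.
2. Let $j^+$ be the largest test index with $\Gamma_j\ne\Gamma_\infty$ or $\sigma_j^2b\ge1$, or $-1$ if there is none. Run in order the tests up to $j^+$ that have not yet been run, stopping if one fires.
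3. Now either $J$ is known, or $J>j^+$ and $\Gamma_J=\Gamma_\infty$. Set $G_{t+b}=G_t+\Gamma_J$, and interpolate by a Brownian bridge with variance rate $\epsilon$.

If a test fires, finish the current epoch. From its end $t$ onward, use a fresh path $X'$ of main pulls and set

$$
Y_{t+u}=Y_t+a_J(t)u+(1+\nu u)X'_{u/(1+\nu u)},\qquad \nu=\nu_J(t).
\tag{3}
$$

Finally, let $\hat\tau$ be the total number of rewards that $A$ has requested so far. The algorithm $B$ aborts before any test that would bring its total number of test pulls above $\epsilon(\hat\tau+S)$.

**Purpose.** An arbitrary algorithm may use remote digits of a poor arm's mean to choose its next pull. Blurring erases those digits. Formula (3) supplies any number of synthetic rewards from at most $\lceil1/\nu\rceil$ real pulls.

**Stage III: Splicing.** Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Put $V_0=0$ and

$$v_k=\lceil\max\{1/\epsilon,\epsilon V_{k-1}\}\rceil,\qquad V_k=V_{k-1}+v_k,\qquad h_k=\sqrt{\epsilon v_k/(2\Lambda)}.$$

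*States.* Each arm has a state $(k,u)$, initially $(0,0)$, where $k$ is its *level*. To *advance* arm $i$ from $(k-1,u)$, write $v=v_k$ and pull the arm $\lceil v/(1-2\epsilon)\rceil$ times. Multiply the average by $v$ and add independent noise to obtain $\xi\sim\mathcal N(v\mu_i,(1-2\epsilon)v)$. The new state is $(k,u')$, where $u'\in h_k\mathbb Z$ is drawn with probability proportional to $\varphi_{\epsilon v}(u'-u-\xi)$.

To *decode* this move, set $y=u'-u+\mathcal N(0,\epsilon v)$. Then draw $v$ rewards as standard Gaussians conditioned to have sum $y$.

*Cards.* Shuffle the real arms, and let $B$ play on $n$ *virtual* arms, which also have states. Each real advance from a state $s$ appends a *card*, showing the new state, to a queue attached to $s$.

When $B$ pulls a virtual arm whose decoded rewards are used up, that arm makes a *request* at its state $s$. It takes the next unused card of $s$, moves to the state shown, and decodes the move.

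Let $D_s$ count the requests at $s$, including the current one. Let $Q_s$ be a quota, initially zero. If $D_s>Q_s$, the request is preceded by a *refill*:

1. Set $Q_{s'}=\lfloor(1+\epsilon)D_{s'}\rfloor$ for every state $s'$.
2. For $k=0,1,\dots$ in turn, use one batch to advance real arms from the states $s'$ of level $k$. From each $s'$, advance enough arms for its queue to have received $Q_{s'}$ cards in total, or all arms in $s'$ if there are too few. Empty batches are skipped.

*Matching.* When $B$ stops, use up the remaining cards by moving virtual arms, level by level. Then match each virtual arm to a distinct real arm in the same state, and relabel the transcript and output of $B$ accordingly. This takes no pulls. All ties are broken by virtual index or by shuffled position.

**Purpose.** The state is a sufficient statistic up to a tiny error, so it does not matter which real arm produced a card. The number of refills is governed by the number of states in use. Stages I and II keep that number polylogarithmic.

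### 3.3 Theoretical Guarantees of Uni-BBAI

**Theorem 3.1 (Universal batching).** *Let $A$ be a symmetric algorithm with $\tau\le T$, and let $0<S\le T$. Uni-BBAI outputs a synthetic transcript, of length $\hat\tau\le T$, with the following properties for every $\mu\in\mathbb R^n$.*

1. *There is a probability measure $\kappa$ on $\mathcal B_\epsilon(\mu)$ such that the law of the transcript is within total variation distance $\gamma$ of $\int\mathbb P^A_{\mu'}\,\kappa(d\mu')$.*
2. *The number of real pulls is always at most $(1+\epsilon)\hat\tau+S+Cn/\epsilon$.*
3. *If $\mu\in[0,1]^n$, the expected number of batches is at most $C(T/S)(\Lambda/\epsilon)^{10}$.*

**Corollary 3.2 (Fixed budget and PAC identification).** *For every symmetric $A$ with budget $T$, there is a batched algorithm with budget $(1+\epsilon)T+Cn/\epsilon$ that uses $C(\Lambda/\epsilon)^{10}$ expected batches on $[0,1]^n$. Its error probability on $\mu$ is at most*

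$$\sup_{\mu'\in\mathcal B_\epsilon(\mu)}\mathbb P^A_{\mu'}(\text{error})+\gamma.$$

*If $A$ returns an $\alpha$-optimal arm with probability at least $1-\delta$ on every instance, the batched algorithm returns an $\alpha/(1-\epsilon)$-optimal arm with probability at least $1-\delta-\gamma$.*

**Corollary 3.3 (Fixed confidence at a known scale).** *Let $A$ be symmetric and $\delta$-correct, and let $T_0\ge1$. There is a $(1+\epsilon)\delta$-correct batched algorithm with the following guarantee. On every $\mu\in[0,1]^n$ with a unique best arm and $\bar\tau_A(\mu)\le T_0$, it uses in expectation at most $(1+\epsilon)T_0+Cn/\epsilon$ pulls and $C(\epsilon^{-1}\log\frac{nT_0}{\epsilon\delta})^{12}$ batches.*

By (1), the term $Cn/\epsilon$ is $O(\epsilon)\bar\tau_A(\mu)$ whenever $H\log(1/\delta)\ge n/\epsilon^2$.

**Remark 3.4.** Stage III alone perturbs no means and applies to any symmetric task. It simulates any symmetric algorithm with budget $T$, on any $\mu\in[0,1]^n$, in $CT^{1/3}(\Lambda/\epsilon)^4$ expected batches. This follows from Lemma A.3, since the width defined there is at most $\max_m\min\{\sqrt m+1,T/m\}\le T^{1/3}+1$.

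## 4 Adapting to the Instance at Every Confidence Level

We now replace the known scale $T_0$ by a lower bound $\Delta_0\in(0,1]$ on the gaps. This bound affects efficiency only, and correctness will hold on all instances.

Restarting Uni-BBAI with growing budgets is not enough, because each restart could add $\delta$ to the error probability. Ada-BBAI instead lowers its floor from above. It accepts an answer only after finding an arm above the floor.

**Fallback.** We use one crude routine, with a confidence parameter $\delta'$. In round $r=0,1,\dots$, put $\rho=\Delta_02^{-r}/5$ and pull every arm $\lceil2\rho^{-2}\log(2n16^{r+1}/\delta')\rceil$ times. Return the leader if it beats every other arm by more than $2\rho$.

Some average in round $r$ is off by more than $\rho$ with probability at most $\delta'16^{-r-1}$. Hence the routine is $\delta'$-correct. If $\Delta_2\ge\Delta_0$, it reaches round $r$ with probability at most $16^{-r}$. It then uses $O(1)$ batches and at most $F=Cn\Delta_0^{-2}\log(n/\delta')$ pulls in expectation.

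> **Algorithm 2: Ada-BBAI.** Input: a symmetric $\delta$-correct algorithm $A$, and $\epsilon,\Delta_0$.
>
> Put $L=\log(1/\delta)$ and $\lambda=\lceil C_0\log(n/(\epsilon\Delta_0))\rceil$.
>
> If $L\ge\lambda/\epsilon^3$, estimate and verify. Otherwise, run the survey and its trials.

**Estimate and verify.** In rounds $\ell=0,\dots,\lceil\log_2(2/\Delta_0)\rceil$, pull each remaining arm $\lceil2\lambda4^\ell/\epsilon^2\rceil$ times. Drop each arm $i$ that trails the leader by more than $2^{-\ell}$, and record its deficit $\hat\Delta_i$. Stop when one arm $a$ remains.

If $\sqrt L\ge32\lambda/(\epsilon\Delta_0)^2$, replace these rounds by one batch of $\lceil\sqrt L\rceil$ pulls per arm. In that case $a$ is the leader, and we require every deficit $\hat\Delta_i$ to be at least $\Delta_0/2$.

Next, minimize $\sum_it_i$ subject to

$$(1-4\epsilon)^2\hat\Delta_i^2\ge2L(1/t_a+1/t_i)\qquad\text{for all } i\ne a.$$

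Pull each arm $i$ a further $\lceil t_i\rceil$ times in one batch. Return $a$ if, in this batch, it beats every $i\neq a$ by at least $(1-4\epsilon)\hat\Delta_i$. If any step fails, call the fallback with $\delta'=\delta/2$.

**Purpose.** At high confidence, the lower bound (1) can be matched directly. This branch follows the scheme of [12, 23] and does not use $A$.

**Runs.** In the other branch, use the fallback with $\delta'=\epsilon\delta/4$, and set

$$T=\lceil F/\epsilon\rceil,\quad\gamma=\frac{\epsilon\delta}T,\quad K=(\Lambda/\epsilon)^{C_1/\epsilon},\quad p=K^{-2},\quad R=\lceil40\Lambda/p\rceil,\quad\omega=(\Lambda/\epsilon)^3,$$

where $C_1$ is a large absolute constant. A *run with floor $x$* applies Stages II and III of Uni-BBAI, with fresh data and $S=T$, to $A$ truncated at $T$ pulls. If a run aborts or is truncated without an answer, we switch to the fallback.

If $n\le R$, we make one run with $x=-\infty$ and return its answer. Otherwise we proceed as follows.

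**Survey.** Form a subsample by including each arm independently with probability $p$. In round $\ell=0,1,\dots$, put $\rho_\ell=2^{-\ell}$ and take a $\rho_\ell$-estimate of each remaining arm. Let $z_\ell$ be the $(20\Lambda)$-th largest estimate, and drop the arms with estimates below $z_\ell-3\rho_\ell$.

Let $c_\ell$ be the number of survey pulls through round $\ell$, and put $c_{-1}=c_0/5$. Switch to the fallback if the subsample has fewer than $20\Lambda$ arms, or if a round would make $c_\ell>T$.

**Trials.** Draw $U$ once, uniformly from $[0,1]$. Hold a trial after round $\ell$ if $(c_{\ell-1},c_\ell]$ contains a point $K^{j+U}$ with $j\in\mathbb Z$. The trial uses

$$x_\ell=z_\ell+2\rho_\ell,\qquad T_\ell=\lfloor c_\ell/(p\omega)\rfloor.$$

A *certificate* is a $\rho$-estimate, taken in the trial, that exceeds $x_\ell+\rho$.

1. Start a run with floor $x_\ell$. Pause it if $A$ wants more than $T_\ell$ rewards. If it returns an arm, take a $\rho_\ell$-estimate of that arm. If this is not a certificate, start a new run, up to $\Lambda$ runs in all.
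2. If a run is paused, or all $\Lambda$ runs fail, *scan* all $n$ arms. In rounds $u=0,\dots,\ell$, take $\rho_u$-estimates and drop the arms with estimates below $x_\ell-\rho_u$. Stop at the first certificate, or before exceeding $\epsilon T_\ell$ pulls.
3. If there is a certificate, complete the *first* run of the trial and return its answer. Otherwise continue the survey.

**Purpose.** Early trials are cheap and cannot produce a certificate. Late trials always produce one. The random grid rarely places a trial between the two kinds, so the error probability $\delta$ is usually spent only once.

**Theorem 4.1 (Instance-wise batching).** *Let $A$ be symmetric and $\delta$-correct. Ada-BBAI is $(1+\epsilon)\delta$-correct. On every $\mu\in[0,1]^n$ with $\Delta_2\ge\Delta_0$,*

$$
\mathbb E[\text{pulls}]\le\frac{1+\epsilon}{1-\delta}\,\bar\tau_A(\mu)+\frac{Cn}\epsilon,\qquad
\mathbb E[\text{batches}]\le\Big(\frac1\epsilon\log\frac n{\epsilon\Delta_0}\Big)^{C/\epsilon}.
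$$

*For fixed $n,\epsilon,\Delta_0$, the expected number of batches on these instances tends to $2$ as $\delta\to0$. The expected number of pulls is then at most $(1+\epsilon)T^*(\mu)\log(1/\delta)$ for all small enough $\delta$.*

## 5 Conclusion, Limitations, and Future Work

For Gaussian best arm identification, polylogarithmically many batches recover the sample efficiency of any sequential algorithm, up to an arbitrarily small relative loss and an additive $O(n/\epsilon)$. This holds for every number of arms and does not require $\delta\to0$.

The exponents in our batch bounds are large, so the results describe what is possible and are not practical designs. The benchmark is a supremum over $\mathcal B_\epsilon(\mu)$, and we do not know whether it can be replaced by the value at $\mu$. Theorem 4.1 pays for its unknown scale with the factor $1/(1-\delta)$ and the exponent $C/\epsilon$, both of which Corollary 3.3 avoids.

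It remains open to find the least number of batches for a given $\epsilon$. Our rounding and blurring steps use Gaussian identities, and other exponential families would need replacements for them.

## Notations

Arms are indexed in order of decreasing mean. A quantity is *negligible* if it is at most $(nT\Lambda/\epsilon)^Ce^{-\Lambda}$, with $C$ independent of $C_0$. Negligible quantities stay negligible after multiplication by a fixed polynomial in $nT\Lambda/\epsilon$. For large $C_0$, those appearing below sum to at most $\gamma/4$. We write $a\approx b$ if $|a/b-1|$ is negligible, uniformly in all arguments.

A $\rho$-estimate is *accurate* if it is within $\rho$ of the mean. This fails with probability at most $2e^{-\Lambda}$, so all estimates are accurate outside a negligible event.

We use one further concentration bound. Let $Z_1,Z_2,\dots\in[0,c]$ be adapted, with conditional means at most $m_1,m_2,\dots$, where the $m_k$ are predictable. With probability at least $1-e^{-\Lambda}$,

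$$
\sum_{k\le t}Z_k\le2\sum_{k\le t}m_k+c\Lambda\qquad\text{for all }t.
\tag{4}
$$

Indeed, $e^y\le1+2y$ on $[0,1]$, so $\exp(\sum_{k\le t}(Z_k-2m_k)/c)$ is a supermartingale, and Ville's inequality applies.

## A Proofs of the Results in Section 3

### A.1 Proof of Theorem 3.1

We need one lemma for each stage. The lemmas are proved in Appendix C.

**Lemma A.1 (Scouting).** *Stage I uses at most $S/2$ pulls and $\Lambda$ batches. Outside a negligible event, $x\le\mu_1$, and every symmetric algorithm satisfies*

$$\sum_{j:\ \mu_j>x+2/\sqrt m}\mathbb P_\mu(N_j\ge m)\le C\Lambda^5\,\frac{\mathbb E_\mu[\tau]}S+1\qquad\text{for all integers }m\ge1.$$

**Lemma A.2 (Blurring).** *For every fixed $x$, the algorithm $B$ is symmetric and pulls each arm at most $5T$ times. For every $\mu$:*

- *(a) It aborts with negligible probability. The law of its output is within negligible total variation distance of a mixture of laws $\mathbb P^A_{\mu'}$ with $|\mu_i'-\mu_i|\le\epsilon(x-\mu_i)_+$ for all $i$.*
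- *(b) It pulls only arms that $A$ requests. If $A$ requests $t$ rewards of an arm, that arm gets at most $(1+2\epsilon)t+2$ main pulls. Up to any stopping time, and whatever rewards $B$ receives, the expected number of test pulls is at most $\epsilon\mathbb E[\hat\tau]$.*
- *(c) Outside a negligible event, every arm with $\mu_i<x$ is pulled at most $W\max\{1,(x-\mu_i)^{-2}\}$ times, where $W=C/(\epsilon\eta^2)$.*

Define the *width* of a transcript on the instance $\mu$ by

$$w=\max_{m\in\{1,2,4,\dots\}}\big|\{\lfloor\mu_i\sqrt m\rfloor:N_i\ge m\}\big|.$$

**Lemma A.3 (Splicing).** *Let $B$ be any symmetric algorithm that pulls each arm at most $5T$ times. Stage III is well defined, and for every $\mu$:*

- *(a) The law of the relabeled transcript is $\approx\mathbb P^B_\mu$.*
- *(b) When $B$ has made $t$ pulls of $d$ distinct virtual arms, there have been at most $(1+C\epsilon)t+Cd/\epsilon$ real pulls.*
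- *(c) The expected number of batches is at most $C(\Lambda/\epsilon)^4(1+\mathbb E^B_\mu[w])$.*

**Proof of the simulation guarantee.** If $x\le\mu_1$, then $(x-\mu_i)_+\le\Delta_i$. Apply Lemmas A.2(a) and A.3(a) given $x$, and average over $x$ using Lemma A.1.

**Proof of the sample bound.** By Lemma A.2(b) and the cap on test pulls, $B$ makes at most

$$(1+3\epsilon)\hat\tau+2\min\{n,\hat\tau\}+\epsilon S\le4T$$

pulls. Lemmas A.1 and A.3(b) then bound the real pulls by $(1+C\epsilon)\hat\tau+S+Cn/\epsilon$, once the working accuracy $\epsilon$ is small enough.

**Proof of the batch bound.** Fix a floor $x$ satisfying Lemma A.1. We bound the width of $B$ at each power of two $m\le5T$.

If $m\le W$, there are at most $\sqrt W+1$ values $\lfloor\mu_i\sqrt m\rfloor$, since $\mu\in[0,1]^n$.

If $m>W$, Lemma A.2(c) shows that every arm with $N_i\ge m$ has $\mu_i\ge x-\sqrt{W/m}$. The means in $[x-\sqrt{W/m},\,x+2/\sqrt m]$ give at most $\sqrt W+4$ values. By Lemma A.1, the expected number of higher arms with $N_i\ge m$ is at most $C\Lambda^5T/S$.

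Summing the last bound over the at most $\Lambda$ values of $m$ gives

$$\mathbb E[w]\le\sqrt W+5+C\Lambda^6T/S\le C(\Lambda/\epsilon)^6T/S,$$

because $\sqrt W=C\Lambda^2\epsilon^{-3/2}\sqrt{T/S}$. Now apply Lemma A.3(c). Negligible events contribute at most one expected batch, since every batch contains a pull. ∎

### A.2 Proofs of the Corollaries

For Corollary 3.2, take $S=\epsilon T$ and return the answer in the synthetic transcript, or any arm after an abort. An arm with gap at most $\alpha$ in some $\mu'\in\mathcal B_\epsilon(\mu)$ has gap at most $\alpha/(1-\epsilon)$ in $\mu$.

For Corollary 3.3, take $T=\lceil C'T_0\epsilon^{-1}\log\frac{nT_0}{\epsilon\delta}\rceil$ with $C'$ large. Apply Theorem 3.1 to $A$ truncated at $T$, with $S=\epsilon T_0$ and $\gamma=\epsilon\delta/T$. If no answer results, run the elimination of Stage I on all arms with budget $\epsilon T$, and return an arm as soon as it is the only one left. If this also fails, call the fallback with $\Delta_0=T_0^{-1/2}$ and $\delta'=\epsilon\delta/4$. The error probability is at most $\delta+2\gamma+\epsilon\delta/4\le(1+\epsilon)\delta$.

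Suppose that $\bar\tau_A(\mu)\le T_0$. Then $\mathbb E[\hat\tau]\le T_0+1$, and $H\le T_0$ by (1). With accurate estimates, the elimination finishes within $C\Lambda H\le\epsilon T$ pulls, so the fallback is reached with negligible probability. After a truncation, the elimination costs at most $\epsilon\hat\tau$. Both bounds now follow from Theorem 3.1. ∎

## B Proof of Theorem 4.1

Call $\mu$ *regular* if $\mu\in[0,1]^n$ and $\Delta_2\ge\Delta_0$. We prove correctness for all instances and the complexity bounds for regular ones. For regular instances, (1) gives $n-1\le H\le\bar\tau_A(\mu)$.

### B.1 The Case $L\ge\lambda/\epsilon^3$

**Correctness.** If $a$ is not the best arm, it passes its comparison with the best arm with probability at most $\mathbb P(\mathcal N(0,1)\ge\sqrt{2L})\le\delta/2$. The fallback adds at most $\delta/2$.

**Complexity.** Except with probability $Cn\lambda e^{-\lambda}$, all averages in each round $\ell$ are within $\epsilon2^{-\ell}$ of their means. In the one-batch variant, they are within $\epsilon\Delta_0/4$. In either case, $a=1$ and $|\hat\Delta_i-\Delta_i|\le2\epsilon\hat\Delta_i$.

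On this event, estimation costs at most $C\lambda H/\epsilon^2$ or $n\lceil\sqrt L\rceil$ pulls, and both are at most $C\epsilon HL$. By (1), verification costs at most $(1+C\epsilon)T^*(\mu)L+n$. A comparison fails only after a deviation of $2\epsilon\hat\Delta_i$, which has probability at most $e^{-4\epsilon^2L}\le e^{-\lambda}$.

After a failure, the expected total cost is still at most $CnL/\Delta_0^2$, because $\hat\Delta_i\ge\Delta_0/4$. Failures therefore add at most $\epsilon L$ in expectation. The expected number of pulls is at most $(1+C\epsilon)T^*(\mu)L$, which by (1) is at most $(1+C\epsilon)\bar\tau_A(\mu)$.

The expected number of batches is $O(\lambda)$. As $\delta\to0$, the one-batch variant is used and its failure probability tends to zero. The expected number of batches thus tends to $2$.

### B.2 The Case $L<\lambda/\epsilon^3$

Here $\Lambda\le C\lambda/\epsilon^3$. The number of pulls before the fallback is bounded by a fixed polynomial in $nT\Lambda/\epsilon$, since $1/p\le n$ whenever the survey is used. We may therefore ignore negligible events in all expectations.

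**A single run.** By Lemmas A.2(b) and A.3(b), a complete or paused run has expected cost at most

$$
(1+C\epsilon)\,\mathbb E[\hat\tau]+(C/\epsilon)\,\mathbb E[\min\{n,\hat\tau\}].
\tag{5}
$$

On regular instances, this also covers a fallback after truncation, whose expected cost is at most $F\le\epsilon\hat\tau$.

If $x\le\mu_1$, Lemmas A.2(a) and A.3(a) apply with $\mu'\in\mathcal B_\epsilon(\mu)$. A complete run then has $\mathbb E[\hat\tau]\le\bar\tau_A(\mu)+1$. It returns a wrong arm with probability at most $\delta$ plus a negligible term.

If $\mu$ is regular and at most $R$ means are at least $x$, the width argument of Section A.1 gives $\mathbb E[w]\le R+\sqrt W+5$. The run then uses at most $R(\Lambda/\epsilon)^C$ expected batches. These facts settle the case $n\le R$, so assume $n>R$.

**The survey.** For the analysis, generate the survey in advance through round $\Lambda$. By Chernoff bounds, outside a negligible event the subsample contains between $pk/2$ and $2pk$ of the arms $1,\dots,k$, for every $k$ with $8\Lambda/p\le k\le n$. Condition on a survey for which this holds and all estimates are accurate.

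Let $r$ be the $(20\Lambda)$-th smallest index in the subsample. Then $8\Lambda/p\le r\le R$. Put

$$z=\mu_r,\qquad g=\mu_1-z>0,\qquad\Phi(\rho)=\sum_{i=1}^n\max\{\rho,\min\{1,z-\mu_i\}\}^{-2}.$$

By induction on $\ell$, we have $|z_\ell-z|\le\rho_\ell$. Round $\ell$ keeps every arm with $z-\mu_i\le\rho_\ell$ and drops every arm with $z-\mu_i>5\rho_\ell$. Through round $\ell$, a subsampled arm therefore costs $\Theta(\Lambda)$ times its term in $\Phi(\rho_\ell)$.

These terms are nonincreasing in $i$ and constant for $i\le r$. Summation by parts and the Chernoff bounds give

$$
c_\ell=\Theta(p\Lambda\Phi(\rho_\ell)).
\tag{6}
$$

We also have $c_\ell\le5c_{\ell-1}$ and $z+\rho_\ell\le x_\ell\le z+3\rho_\ell$. In particular, fewer than $R$ means are at least $x_\ell$.

**Certificates.** Let $\ell^*$ be the least $\ell\ge0$ with $\rho_\ell\le g/8$. An accurate certificate implies $x_\ell<\mu_1$. Then $\rho_\ell<g$, so $\ell\ge\ell^*-3$.

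Every round actually played has $4^\ell\le T$, and hence $\ell\le\Lambda-3$. If $\ell^*>\Lambda$, only the fallback can answer, and correctness follows. This does not happen on regular instances. We may thus assume $\ell^*\le\Lambda$ and put $c^*=c_{\ell^*}$.

For $\ell\ge\ell^*$, we have $\mu_1-x_\ell\ge5g/8\ge5\rho_{\ell^*}$. A run that returns arm 1 therefore yields a certificate. A scan with no budget limit would yield one by round $\ell^*$. Its round $u$ drops all arms with $x_\ell-\mu_i>2\rho_u$, and $x_\ell\ge z$. By (6), it would use at most $C\Lambda\Phi(\rho_{\ell^*})\le Cc^*/p$ pulls.

Call round $\ell$ *late* if $c_\ell\ge C_2\omega c^*/\epsilon$. For a large absolute constant $C_2$, a late round has $\ell>\ell^*$, and its scan budget $\epsilon T_\ell$ covers the cost above. The first late trial therefore ends the algorithm.

Call round $\ell$ *intermediate* if $\ell\ge\ell^*-3$ and it is not late. Each intermediate trial uses a distinct grid point in $(c^*/625,\ C_2\omega c^*/\epsilon]$. Averaging over $U$ gives, for large $C_1$,

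$$
\mathbb E[\text{number of intermediate trials}]\le\frac{\log(625C_2\omega/\epsilon)}{\log K}\le\frac\epsilon4.
\tag{7}
$$

**Correctness.** Apart from the fallback, an answer can come only from an intermediate trial or the first late trial, and only if its floor is below $\mu_1$. The first run of each such trial uses fresh data. Played to completion, it errs with probability at most $\delta$ plus a negligible term. By (7), the total error probability is at most

$$(1+\epsilon/4)\delta+\epsilon\delta/4+\gamma\le(1+\epsilon)\delta.$$

**Sample complexity.** Let $\mu$ be regular. We have $\rho_{\ell^*}>g/16$, $g\ge\Delta_2$ and $\Delta_i\le2\max\{g,z-\mu_i\}$. Hence $\Phi(\rho_{\ell^*})\le CH$ and $c^*\le Cp\Lambda H$. The first late trial has

$$c_\ell\le5KC_2\omega c^*/\epsilon\le\epsilon H\le T,$$

by the choice $p=K^{-2}$. So the survey's budget does not run out before that trial. The survey costs at most $\epsilon H$, and so does each estimate of a returned arm.

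Consider first the trials with $\ell<\ell^*$, excluding any completion in step 3. By (5), each has expected cost at most $C\Lambda(T_\ell/\epsilon+c_\ell)$. Together they cost at most

$$C\Lambda^2\Big(\frac{\Lambda H}{\omega\epsilon}+p\Lambda H\Big)\le C\epsilon H.$$

Now consider a trial with $\ell\ge\ell^*$. A new run starts only after the preceding run has returned a wrong arm. Up to a negligible term, the expected number of runs is thus at most $1/(1-\delta)$, and $\Lambda$ consecutive failures have negligible probability. A scan caused by a paused run costs at most $\epsilon T_\ell\le\epsilon\hat\tau$ for that run. Bounding each run by its complete version, the trial has expected cost at most

$$\Psi=\frac{(1+C\epsilon)\bar\tau_A(\mu)+Cn/\epsilon}{1-\delta}.$$

A completion in step 3 with $\ell<\ell^*$ occurs only in an intermediate trial with $x_\ell<\mu_1$. It too adds at most $\Psi$ to the expected cost of that trial. By (7), the expected total is at most $C\epsilon H+(1+\epsilon/4)\Psi$, which gives the claimed bound.

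**Batch complexity.** There are at most $\Lambda$ survey rounds. Each trial has at most $\Lambda$ runs and one scan of at most $\Lambda$ batches. Each run uses at most $R(\Lambda/\epsilon)^C$ expected batches. The total is $(\Lambda/\epsilon)^{O(1/\epsilon)}=(\lambda/\epsilon)^{O(1/\epsilon)}$. ∎

## C Proofs of Supporting Lemmas

### C.1 Proof of Lemma A.1

There are at most $\Lambda$ copies, each with at most $S/(2\Lambda)$ pulls and $\Lambda$ rounds. Assume that all estimates are accurate. Then $x\le\mu_1$.

Let $y$ be the largest mean in a subsample. An arm with this mean is never dropped, so round $\ell$ records a value of at least $y-2^{1-\ell}$. An arm with $y-\mu_i>2^{2-\ell}$ does not survive round $\ell$. Through round $\ell$, arm $i$ therefore costs at most

$$
C\Lambda\min\{4^\ell,\max\{1,(y-\mu_i)^{-2}\}\}.
\tag{8}
$$

Put $M=S/(C_3\Lambda^4)$ for a large absolute constant $C_3$. If $m>M$, the claim follows from $\sum_j\mathbb P(N_j\ge m)\le\mathbb E[\tau]/m$. So fix $m\le M$, and define

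$$t_{ij}=\min\Big\{m,\Big\lceil\frac1{\Lambda(\mu_i-\mu_j)^2}\Big\rceil\Big\},$$

with $t_{ij}=m$ for equal means. Call arm $j$ *cheap* if $\sum_{i>j}t_{ij}\le jM$.

**Cheap arms are not far above the floor.** Let $j$ be cheap, and take $r$ with $2^r\le j<2^{r+1}$. Subsample $r$ contains one of the arms $1,\dots,j$, except with probability $e^{-\Lambda}$. Its sampling rate is at most $2\Lambda/j$.

Give weight $m$ to each arm $i\le j$ and weight $t_{ij}$ to each arm $i>j$. Every weight is at most $M$, and the subsample has expected weight at most $4\Lambda M$. By (4), its weight is at most $9\Lambda M$, except with probability $e^{-\Lambda}$.

Take $\ell$ with $m\le4^\ell<4m$. Since $y\ge\mu_j$, the cost (8) of an arm is at most $C\Lambda^2$ times its weight. The copy thus completes round $\ell$ within $C\Lambda^3M\le S/(2\Lambda)$ pulls, and $x\ge\mu_j-2/\sqrt m$. By a union bound, this holds for all $m\le M$ and all cheap $j$ outside a negligible event.

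**Other arms are rarely pulled $m$ times.** Fix a symmetric algorithm and arms $i\ne j$, and put $t=t_{ij}$. Let $E_j$ be the event that arm $j$ gets its $t$-th pull while arm $i$ has fewer than $t$ pulls. Define $E_i$ likewise. Both events depend on these two arms only through their first $t-1$ rewards.

Let $\tilde\mu$ be $\mu$ with the two means exchanged. By symmetry, $\mathbb P_\mu(E_j)=\mathbb P_{\tilde\mu}(E_i)$. Under $\tilde\mu$, the log-likelihood ratio of $\tilde\mu$ against $\mu$ on those rewards is $\mathcal N(v/2,v)$, where

$$v=2(t-1)(\mu_i-\mu_j)^2\le2/\Lambda.$$

It exceeds $3$ with probability at most $e^{-\Lambda}$. Hence $\mathbb P_\mu(E_j)\le e^3\mathbb P_\mu(E_i)+e^{-\Lambda}$. Since $\{N_j\ge m\}\subseteq E_i\cup E_j$ and $E_i\subseteq\{N_i\ge t\}$,

$$\mathbb P_\mu(N_j\ge m)\le22\,\mathbb P_\mu(N_i\ge t_{ij})+e^{-\Lambda}.$$

Multiply by $t_{ij}$ and sum over $i>j$. If $j$ is not cheap, this yields

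$$\mathbb P_\mu(N_j\ge m)\le\frac{22\,\mathbb E_\mu[\tau]}{jM}+e^{-\Lambda}.$$

No arm with $\mu_j>x+2/\sqrt m$ is cheap. Summing over these arms and using $\sum_{j\le n}1/j\le\Lambda$ completes the proof. ∎

### C.2 Proof of Lemma A.2

The construction treats all arms alike, so $B$ is symmetric. We first ignore the abort rules, and show below that they apply with negligible probability.

**The synthetic rewards.** Fix an arm and condition on all its test data, generated in advance. This fixes $J$.

Consider a Brownian motion with variance rate $\epsilon$ and random drift $\sigma_JZ$. Given its path up to time $t$, the drift has law $\mathcal N(a_J(t),\nu_J(t))$. Its increment over $(t,t+b]$ therefore has the law of $\Gamma_J$, and given that increment the path is a Brownian bridge. This is exactly how $G$ is generated.

If the epoch rule were used forever, $Y$ would thus be a Brownian motion with drift $\mu_i+\sigma_JZ$ and variance rate $(1-\epsilon)+\epsilon=1$. Now let $t$ be the end of an epoch. Condition on $X$ up to time $t/(1-\epsilon)$ and on all draws used for $G$ so far. The future $Y_{t+u}-Y_t$ would be a Gaussian process with

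$$\text{mean }(\mu_i+a_J(t))u\qquad\text{and covariance }\min\{u,u'\}+\nu_J(t)uu'.$$

The process in (3) has the same mean and covariance. The decision to switch is determined by the variables on which we conditioned, so switching does not change the law of $Y$.

The processes of different arms are independent. The synthetic transcript is therefore distributed as that of $A$ on the random instance $\mu_i'=\mu_i+\sigma_{J_i}Z_i$.

If $J<\infty$ and test $J$ is accurate, then $x-\mu_i>2^{-J}$. Also $|Z|\le\sqrt{2\Lambda}$ outside a negligible event. Hence

$$|\mu_i'-\mu_i|\le\eta\sqrt{2\Lambda}\,(x-\mu_i)_+\le\epsilon(x-\mu_i)_+.$$

Conditioning the mixture on these inequalities changes it negligibly.

**The number of pulls.** The time arguments of $X$ and $X'$ grow at rate at most $1/(1-\epsilon)$. Each is rounded up once. This gives the bound on main pulls.

Until a test fires, $G$ at the end of an epoch is a sum of the independent variables $\Gamma_\infty\sim\mathcal N(0,\epsilon b)$. The first abort rule therefore applies with negligible probability.

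The total variation distance between $\mathcal N(m,v+v')$ and $\mathcal N(0,v)$ is at most $C(|m|/\sqrt v+v'/v)$. We have $\nu_j(t)\le\sigma_j^2$ and $|G_t|\le\sqrt{2\Lambda\epsilon b}$. Thus, given the past,

$$\mathbb P(\Gamma_j\ne\Gamma_\infty\text{ or }\sigma_j^2b\ge1)\le C\sqrt\Lambda\,\sigma_j^2b/\epsilon.$$

Tests $0,\dots,j$ cost at most $3\Lambda4^j$ pulls, and there are at most $\Lambda$ tests. The conditional expected test cost of the epoch is at most

$$\sum_j3\Lambda4^j\cdot C\sqrt\Lambda\,\eta^24^{-j}b/\epsilon\le C\Lambda^{5/2}\eta^2b/\epsilon\le\epsilon b/4.$$

This bound uses only the fresh draws $\Gamma_j$, so it holds whatever rewards $B$ receives. The epochs that have begun have total length at most $2\hat\tau$. This proves (b).

All tests of one arm cost at most $3\Lambda\eta^2T\le T$, so no arm gets more than $5T$ pulls. By (4), outside a negligible event the total test cost is at all times at most

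$$\epsilon\hat\tau+3\Lambda^2\eta^2T\le\epsilon(\hat\tau+S).$$

The second abort rule therefore also applies with negligible probability. This completes (a).

**Arms below the floor.** Let $\mu_i<x$, and let $j\ge0$ be the least integer with $3\cdot2^{-j}<x-\mu_i$. Then $4^j\le36\max\{1,(x-\mu_i)^{-2}\}$.

If test $j$ does not exist, then $T<4^j/\eta^2$ and the bound $5T$ suffices. Otherwise test $j$ fires whenever it is accurate, so $J\le j$. The value of $J$ is found no later than the first epoch with $b\ge\sigma_J^{-2}$, so the switch occurs at a time $t\le4\sigma_J^{-2}$. After that, (3) uses at most $\lceil\sigma_J^{-2}+t/\epsilon\rceil$ pulls. Including tests, the arm gets at most $C4^j/(\epsilon\eta^2)$ pulls. This proves (c). ∎

### C.3 Proof of Lemma A.3

At most $C\Lambda/\epsilon$ levels are used. For $k\ge1$, we have $v_k\ge\epsilon V_k/2$ and $V_k\le(1+\epsilon)V_{k-1}+2/\epsilon$.

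**Step 1: Rounding and decoding.** By Poisson summation, for every $a\in\mathbb R$ and $v\ge\Lambda h^2$,

$$
\sum_{u\in h\mathbb Z}h\varphi_v(u-a)=1+2\sum_{r\ge1}e^{-2\pi^2r^2v/h^2}\cos(2\pi ra/h)\approx1.
\tag{9}
$$

Let $q^\theta(u,u')$ be the probability that an arm with mean $\theta$ advances from $(k-1,u)$ to $(k,u')$, and write $v=v_k$. Apply (9) to the normalizing constant of the rounding and integrate over $\xi$. This gives

$$q^\theta(u,u')\approx h_k\,\varphi_{(1-\epsilon)v}(u'-u-v\theta).$$

Along any path ending in $(k,u)$, the likelihood ratios therefore telescope:

$$
\prod\frac{q^\theta}{q^0}\approx\mathcal L(\theta;k,u):=\exp\Big(\frac{\theta u-V_k\theta^2/2}{1-\epsilon}\Big).
\tag{10}
$$

Given the arm's past, the decoded sum $y$ has density

$$\sum_{u'}q^\theta(u,u')\varphi_{\epsilon v}(y-u'+u)\approx\varphi_v(y-v\theta)\sum_{u'}h_k\varphi_{\epsilon(1-\epsilon)v}(u'-a)\approx\varphi_v(y-v\theta).$$

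Here $a$ does not depend on $u'$, and the last step is (9). So if each real arm's own moves are decoded, the joint law of all decoded rewards is $\approx$ that of independent Gaussian rewards with the correct means.

**Step 2: Cards never run out.** Let $I_s$ be the number of real arms that have ever been in state $s$. Initially and after every refill, the queue of $s$ has received exactly $\min\{Q_s,I_s\}$ cards. This holds because levels are processed in increasing order and quotas never decrease.

Each virtual arm that enters a noninitial state $s$ uses a different card showing $s$, and there are $I_s$ such cards. The initial state has $I_s=n$. Hence $D_s\le I_s$. When a request is served, also $D_s\le Q_s$, so a card is available.

In the matching step, suppose all cards of lower levels have been used. Then exactly $I_s$ virtual arms have entered $s$, which is enough to use all cards of $s$. In the end, $s$ holds $I_s-\min\{Q_s,I_s\}$ virtual arms and equally many real arms. The matching therefore exists.

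**Step 3: The law of the transcript.** Let the *virtual history* consist of all virtual moves, including those of the matching step, together with the randomness of decoding and of $B$.

Every choice of a virtual arm to move is a function of the preceding virtual history. Indeed, refill times and quotas depend only on the request counts. In the matching step, $I_s$ equals the number of virtual arrivals at $s$. These choices thus define a sequential algorithm $B^+$ that advances arms one at a time.

Let $\pi(a)$ be the true label of the real arm matched to virtual arm $a$. We compare Stage III with a *reference experiment*. In it, $\pi$ is drawn uniformly at the start, and each move of $a$ by $B^+$ is made by actually advancing arm $\pi(a)$.

First suppose that all means are zero. The cards of each state can then be generated in advance, independently, with the transition law $q^0$. So the virtual history has the same law in both experiments. In Stage III, the initial shuffle is independent of the cards, of the virtual history and of the matching to shuffled positions. Hence $\pi$ is uniform and independent of the virtual history. The pair consisting of $\pi$ and the virtual history therefore has the same law $\mathbb Q$ in both experiments.

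Now take any $\mu$. In either experiment, the likelihood ratio against zero means is the product of $q^{\mu_i}/q^0$ over all real advances. By (10), it is

$$\approx\prod_{i=1}^n\mathcal L(\mu_i;\text{ final state of real arm }i)=\prod_{a=1}^n\mathcal L(\mu_{\pi(a)};\text{ final state of virtual arm }a).$$

The right side is the same function of $\pi$ and the virtual history in both experiments. Integrating it against $\mathbb Q$ shows that the two laws of this pair under $\mu$ are $\approx$ equal.

By Step 1 and the symmetry of $B$, the relabeled transcript of the reference experiment has law $\approx\mathbb P^B_\mu$. This proves (a).

**Step 4: Pulls.** There are at most $Q_s\le(1+\epsilon)D_s$ real advances from $s$. An advance to level $k$ costs at most $(1+4\epsilon)v_k$ pulls. A virtual arm that $B$ has pulled $t\ge1$ times is at a level $k$ with $V_{k-1}<t$, so $V_k\le(1+\epsilon)t+2/\epsilon$. Summing over virtual arms proves (b).

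**Step 5: Batches.** Between two refills triggered at the same state $s$, the count $D_s\le n$ grows by a factor greater than $1+\epsilon$. So each state triggers at most $C\Lambda/\epsilon$ refills. Each refill uses at most $C\Lambda/\epsilon$ batches.

It remains to count the states at which $B$ makes requests. By Step 3, we may count them in the reference experiment. There, an arm's value $u$ at level $k$ is the sum of its decoded rewards minus the Gaussian decoding noise. By Step 1, outside a negligible event,

$$|u-V_k\mu_i|\le C\sqrt{\Lambda V_k}\qquad\text{for all arms and levels}.$$

An arm that makes a request at level $k\ge1$ has $N_i>V_k$. Take the power of two $m\in(V_k/2,V_k]$. The means of such arms lie in at most $w$ intervals of length $1/\sqrt m$. Their values $u$ thus lie in at most $w$ intervals of length $C\sqrt{\Lambda V_k}$.

Since $h_k\ge\frac\epsilon2\sqrt{V_k/\Lambda}$, each of these intervals contains at most $C\Lambda/\epsilon$ lattice points. Summing over levels, requests occur in at most $1+Cw(\Lambda/\epsilon)^2$ states. The number of batches is therefore at most $C(\Lambda/\epsilon)^4(1+w)$. On the negligible exceptional event it is at most the number of pulls, which is at most $CnT/\epsilon$. This proves (c). ∎
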